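# A bound of atomic norms by matrix ranks for higher-order symmetric tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how well matrix ranks control the convex surrogates of CP rank when the order of a tensor is large. Let $\mathscr R$ be the sum of the ranks of the $N+1$ unfolding matrices of a symmetric tensor of order $N$. We prove that, for every norm on the complex factor space, the atomic norm of the tensor is at most $\exp(O(\log^2\mathscr R))$ times its spectral norm. No bound polynomial in $\mathscr R$ is possible. Two consequences are derived. First, a convex model completes a bounded symmetric $I\times\cdots\times I$ tensor of CP rank $r$, to any fixed mean square accuracy, from $I\log I\cdot\exp(O(\log^2(rN)))$ random entries. Second, any number of commuting $r\times r$ contractions satisfy von Neumann's inequality with constant $\exp(O(\log^2 r))$.

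**Mathematics Subject Classification** 15A69 · 15A83 · 46B28 · 47A13 · 90C25

## 1 Introduction

Convex models for low rank completion replace rank by a norm. Such a model is useful only if data of low rank have small norm. For bounded data observed entry by entry, a natural choice is the M-norm: the least value of $\sum_a|c_a|$ over all decompositions $\sum_a c_a\mathcal U_a$ into rank-one terms whose entries have modulus at most one. A matrix of rank $r$ satisfies

$$\|\mathbf A\|_M\le C\sqrt r\,\|\mathbf A\|_\infty, \tag{1}$$

where $\|\mathbf A\|_\infty$ is the largest modulus of an entry [14]. This inequality connects rank with the sample bounds for max-norm matrix completion [18].

For tensors, computing the CP rank is NP-hard [11], and one looks for matrix ranks that can take its place. Zeng, Jiang and Ng [23] show that a sum of a few matrix ranks lies between the CP rank of a third-order tensor and its square, and they base a completion method on this fact. They leave higher orders open, because a recursion over slices does not give a practical bound.

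The same recursion limits the known analogues of (1). For a tensor of order $N$ and CP rank $r$, Ghadermarzy, Plan and Yılmaz [8, Theorem 7] prove

$$\|\mathcal A\|_M\le (r\sqrt r)^{N-1}\|\mathcal A\|_\infty \tag{2}$$

with real sign vectors as factors. The usual bounds of the tensor nuclear norm by the multilinear rank are also exponential in $N$; see [7,22] for this norm and its use in completion. A decomposition with $r$ terms gives no direct help, since its terms may be arbitrarily large and cancel [3].

Better results are known in special cases. The extremal ratio of the spectral and Frobenius norms is determined for real rank two in [5]. In [6], tensors with small unfolding ranks are shown to be close to short sums of rank-one terms under additional assumptions, such as translation invariance. For symmetric tensors whose fibers span an $n$-dimensional space, a classical integral formula gives the factor $\binom{N+n-1}{N}$ (see Lemma 3.3). This is again exponential when $N$ and $n$ grow together.

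Our aim is to remove the exponential growth for symmetric tensors. Such a tensor has only $N+1$ different unfoldings. Let $\mathscr R$ be the sum of their ranks, so that $n\le\mathscr R$ and $N<\mathscr R\le (N+1)r$. Theorem 3.6 states that, for **every** norm on the complex factor space, the atomic norm is at most

$$Q=70\,\mathscr R^{\,4\log_2(2nN)}=\exp\big(O(\log^2\mathscr R)\big) \tag{3}$$

times the corresponding spectral norm. In particular, with complex factors,

$$\|\mathcal A\|_\infty\le\|\mathcal A\|_M\le Q\,\|\mathcal A\|_\infty. \tag{4}$$

When $r=N$, for instance, the factor is $N^{O(\log N)}$ instead of exponential in $N$. The constant $4$ in (3) cannot be replaced by any number below $1/12$, and complex factors are necessary.

Inequality (4) gives an error bound for a convex completion model under an arbitrary sampling distribution (Theorem 4.1).

The freedom to choose the norm also has a consequence in operator theory. Von Neumann's inequality bounds $\|p(\mathbf K_1,\ldots,\mathbf K_d)\|_2$ by the maximum of $|p|$ on the polydisc. It holds for one or two commuting contractions [1,21] and for $3\times3$ matrices [12]. It fails in general, by factors that are unbounded as $d$ grows [4,20]. Hartz [9] gives upper bounds in terms of $d$ and the degree of $p$. For row contractions and the Euclidean ball, a constant depending only on the matrix size is obtained in [10]. Theorem 5.2 shows that, on the polydisc, $\exp(O(\log^2r))$ suffices for $r\times r$ matrices, for all $d$ and all degrees. We know of no earlier bound of this kind that is subexponential in $r$.

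The proof compares two estimates of one contraction of many copies of the tensor. The lower estimate uses a transfer matrix. The upper estimate uses the small dimension of symmetric powers, in the spirit of the postselection technique of [2]. Transfer matrices and the passage to many copies are standard devices. The point here is that their combination spreads each copy over $2^j$ others at a cost of only $\mathscr R^j$.

The result has three limitations. It needs symmetry: it extends to a few groups of symmetric modes (Remark 3.8), but gives nothing new for tensors with no symmetry. It is a high-order result and does not improve (2) for fixed $N$ and large $r$. Finally, we do not claim that the completion model can be solved in polynomial time.

Section 2 introduces the ranks and norms. The main bound is proved in Sect. 3. Section 4 treats completion, Sect. 5 treats commuting matrices, and Sect. 6 gives conclusions.

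## 2 Tensor ranks and norms

### 2.1 Notation

Vectors are written $\mathbf x,\mathbf v,\ldots$, matrices $\mathbf A,\mathbf K,\ldots$, and tensors $\mathcal A,\mathcal G,\ldots$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$. The space of symmetric tensors of order $N\ge1$ over $\mathbb C^I$ is $S^N(\mathbb C^I)$. The pairings $\mathbf x\cdot\mathbf v$ and $\langle\mathcal A,\mathcal G\rangle$ are sums of products of entries, without conjugation. A *form* is a homogeneous polynomial, and the form of $\mathcal A$ is

$$f_{\mathcal A}(\mathbf x)=\langle\mathcal A,\mathbf x^{\otimes N}\rangle .$$

For polynomials $F(\mathbf z)=\sum F_\alpha\mathbf z^\alpha$ and $P(\mathbf v)=\sum P_\alpha\mathbf v^\alpha$, the apolar pairing is

$$[F,P]=\sum_\alpha\alpha!\,F_\alpha P_\alpha .$$

It is multiplicative over disjoint sets of variables. If $P$ is a form of degree $D$, then

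$$[(\mathbf v\cdot\mathbf z)^D,P]=D!\,P(\mathbf v). \tag{5}$$

By linearity, $[f_{\mathcal A},f_{\mathcal G}]=N!\,\langle\mathcal A,\mathcal G\rangle$ for $\mathcal A,\mathcal G\in S^N(\mathbb C^I)$.

### 2.2 The sum of unfolding ranks

**Definition 2.1** Let $\mathcal A\in S^N(\mathbb C^I)$, and let $\mathbf A_{[k]}$ be its unfolding of size $I^k\times I^{N-k}$. Define

$$\mathscr R(\mathcal A)=\sum_{k=0}^N\operatorname{rank}\mathbf A_{[k]},\qquad n(\mathcal A)=\operatorname{rank}\mathbf A_{[1]}.$$

The rank of each unfolding is at most the CP rank. Hence, for $\mathcal A\neq0$,

$$\max\{N+1,\,n(\mathcal A)\}\le\mathscr R(\mathcal A)\le(N+1)\operatorname{rank}(\mathcal A). \tag{6}$$

**Definition 2.2** Let $\nu$ be a norm on $\mathbb C^I$, with dual norm $\nu^\circ(\mathbf x)=\max_{\nu(\mathbf v)\le1}|\mathbf x\cdot\mathbf v|$. The atomic norm and the spectral norm of $\mathcal A\in S^N(\mathbb C^I)$ are

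$$\|\mathcal A\|_{\nu,*}=\min\Big\{\sum_a|c_a|:\ \mathcal A=\sum_ac_a\mathbf v_a^{\otimes N},\ \nu(\mathbf v_a)\le1\Big\},\qquad \|\mathcal A\|_{\nu,\sigma}=\max_{\nu^\circ(\mathbf x)\le1}|f_{\mathcal A}(\mathbf x)|.$$

Clearly $\|\mathcal A\|_{\nu,\sigma}\le\|\mathcal A\|_{\nu,*}$. The phase of $c_a$ can be absorbed into $\mathbf v_a$, so the unit ball of the atomic norm is the convex hull of the tensors $\mathbf v^{\otimes N}$ with $\nu(\mathbf v)\le1$. By duality,

$$\|\mathcal A\|_{\nu,*}=\frac1{N!}\max\big\{|[f_{\mathcal A},p]|:\ p\text{ is a form of degree }N,\ |p(\mathbf v)|\le\nu(\mathbf v)^N\text{ for all }\mathbf v\big\}. \tag{7}$$

From now on, $\|\mathcal A\|_M$ is the atomic norm for the $\ell_\infty$ norm $\nu$. In this case $\nu^\circ$ is the $\ell_1$ norm, and

$$\|\mathcal A\|_{\nu,\sigma}\le\|\mathcal A\|_\infty\le\|\mathcal A\|_M. \tag{8}$$

The unfolding ranks enter the proof through one property. For a polynomial $F$, let $\tau(F)$ be the least number of terms in an expansion

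$$F(\mathbf z+\mathbf z')=\sum_a u_a(\mathbf z)\,w_a(\mathbf z')$$

with polynomials $u_a,w_a$.

**Lemma 2.3** *We have $\tau(F_1F_2)\le\tau(F_1)\tau(F_2)$, and $\tau(F\circ L)\le\tau(F)$ for every linear map $L$. Moreover, $\tau(f_{\mathcal A})\le\mathscr R(\mathcal A)$.*

*Proof* The first two claims follow by multiplying expansions and by substitution. For the third, write

$$f_{\mathcal A}(\mathbf z+\mathbf z')=\sum_{k=0}^N\binom Nk\big\langle\mathcal A,\ \mathbf z^{\otimes k}\otimes\mathbf z'^{\otimes(N-k)}\big\rangle .$$

A rank factorization of $\mathbf A_{[k]}$ writes the $k$th term as a sum of $\operatorname{rank}\mathbf A_{[k]}$ products. □

## 3 Upper bounds of atomic norms

By (7), we have to bound a pairing $[f,p]$ in which $\tau(f)$ is small and $p$ is an arbitrary bounded form. We first show that the pairing of many copies of $f$ and $p$ stays large when the arguments of the copies of $f$ are averaged. We then show that enough averaging makes it small.

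### 3.1 Cyclic averaging

**Lemma 3.1** *Let $F,P$ be polynomials with $\tau(F)\le R$, and let $0<\theta<1$. There is an integer $\ell\ge2$ such that*

$$\Big|\Big[\prod_{s\in\mathbb Z_\ell}F\Big(\frac{\mathbf z_s+\mathbf z_{s+1}}2\Big),\ \prod_{s\in\mathbb Z_\ell}P(\mathbf v_s)\Big]\Big|\ \ge\ \Big(\frac{\theta\,|[F,P]|}{R}\Big)^{\ell}. \tag{9}$$

*Proof* We may assume $[F,P]\ne0$. Write $F((\mathbf z+\mathbf z')/2)=\sum_au_a(\mathbf z)w_a(\mathbf z')$ with at most $R$ terms, and define a square matrix $\mathbf M$ by $m_{ab}=[w_au_b,P]$. Expanding the product gives

$$\prod_sF\Big(\frac{\mathbf z_s+\mathbf z_{s+1}}2\Big)=\sum_{(a_s)}\ \prod_s w_{a_{s-1}}(\mathbf z_s)\,u_{a_s}(\mathbf z_s).$$

Since the pairing is multiplicative, the left side of (9) is $|\operatorname{tr}\mathbf M^\ell|$.

Setting $\mathbf z'=\mathbf z$ shows that $\sum_au_aw_a=F$. Thus $\operatorname{tr}\mathbf M=[F,P]$, and the spectral radius $\rho$ of $\mathbf M$ is at least $|[F,P]|/R$. Summing over the eigenvalues $\lambda$ with multiplicity, we have

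$$\sum_{\ell\ge1}t^\ell\operatorname{tr}\mathbf M^\ell=\sum_\lambda\frac{\lambda t}{1-\lambda t}.$$

This function has a pole at $1/\lambda$ for each $\lambda\ne0$. Therefore $\limsup_\ell|\operatorname{tr}\mathbf M^\ell|^{1/\ell}=\rho$, which proves (9). □

Consider a group $\Gamma=\mathbb Z_{\ell_1}\times\cdots\times\mathbb Z_{\ell_j}$ with all $\ell_k\ge2$, and put $\beta=|\Gamma|$. For families of vectors $\mathbf X=(\mathbf x_s)_{s\in\Gamma}$ and $\mathbf V=(\mathbf v_s)_{s\in\Gamma}$, define

$$f_\Gamma(\mathbf X)=\prod_{s\in\Gamma}f(\mathbf x_s),\qquad p_\Gamma(\mathbf V)=\prod_{s\in\Gamma}p(\mathbf v_s),\qquad(\mathbf W\mathbf X)_s=2^{-j}\sum_{e\in\{0,1\}^j}\mathbf x_{s+e}.$$

We regard $\mathbf W$ both as a $\beta\times\beta$ matrix and as a map on such families. It is an average of permutation matrices. Each row has $2^j$ nonzero entries, all equal to $2^{-j}$, so

$$\|\mathbf W\|_F^2=2^{-j}\beta. \tag{10}$$

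**Corollary 3.2** *Let $\tau(f)\le R$, $0<\theta<1$ and $j\ge0$. There is a group $\Gamma$ as above such that*

$$\big|[f_\Gamma\circ\mathbf W,\ p_\Gamma]\big|^{1/\beta}\ \ge\ (\theta/R)^j\,|[f,p]|. \tag{11}$$

*Proof* For $j=0$ the group is trivial and equality holds. Suppose that (11) holds for $j$. By Lemma 2.3, $\tau(f_\Gamma\circ\mathbf W)\le R^\beta$. Apply Lemma 3.1 to $F=f_\Gamma\circ\mathbf W$ and $P=p_\Gamma$, with $R^\beta$ and $\theta^\beta$ in place of $R$ and $\theta$. The pairing in (9) is the pairing in (11) for $\Gamma\times\mathbb Z_\ell$. Taking the root of order $\beta\ell$ gives the claim for $j+1$. □

We have no control of $\beta$. The upper estimate must therefore be uniform in $\beta$ after taking the $\beta$th root.

### 3.2 Linear maps that are close to low rank

In this subsection, $Z$ is a complex normed space of finite dimension $M$, and $Z^\circ$ is its dual.

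We use the Cauchy–Leray formula [16, Chapter IV, §3], [13]. Let $\varrho$ be a smooth convex function on $\mathbb C^m$ such that $\Omega=\{\varrho<0\}$ is bounded and nonempty. For every polynomial $H$ and every $\mathbf y\in\Omega$,

$$H(\mathbf y)=\int_{\partial\Omega}\frac{H(\mathbf x)\,d\sigma(\mathbf x)}{\big(\partial\varrho(\mathbf x)\cdot(\mathbf x-\mathbf y)\big)^m}. \tag{12}$$

Here $\partial\varrho(\mathbf x)$ is the vector of derivatives $\partial\varrho/\partial x_i$, and the Leray–Levi measure $\sigma=(2\pi\mathrm i)^{-m}\partial\varrho\wedge(\bar\partial\partial\varrho)^{m-1}$ is nonnegative.

**Lemma 3.3** *Let $L:Z\to Z$ be linear with $\|L\|\le\lambda$, and suppose that its range lies in a subspace $Y$ of dimension $m\ge1$. There is a probability measure $\kappa$ on pairs $(\mathbf x,\mathbf v)\in Z\times Z^\circ$ with $\|\mathbf x\|\le1$ and $\|\mathbf v\|\le\lambda$ such that, for every $k\ge0$ and every form $H$ of degree $k$,*

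$$H(L\mathbf z)=\binom{k+m-1}{k}\int H(\mathbf x)\,(\mathbf v\cdot\mathbf z)^k\,d\kappa(\mathbf x,\mathbf v). \tag{13}$$

*Proof* It suffices to treat the identity map of $Y=\mathbb C^m$ with $\lambda=1$. The general case follows by composing each functional with $L$.

First suppose that $\|\mathbf x\|^{2q}=\sum_i|\mathbf a_i\cdot\mathbf x|^{2q}$ for an integer $q\geq1$ and finitely many vectors $\mathbf a_i$. Take $\varrho(\mathbf x)=\|\mathbf x\|^{2q}-1$ and put

$$\mathbf v(\mathbf x)=\frac{\partial\varrho(\mathbf x)}q=\sum_i|\mathbf a_i\cdot\mathbf x|^{2q-2}\,\overline{(\mathbf a_i\cdot\mathbf x)}\ \mathbf a_i .$$

On the unit sphere $\mathbf v(\mathbf x)\cdot\mathbf x=1$, and $\mathbf v(\mathbf x)$ has dual norm at most one by Hölder's inequality. With $\kappa=q^{-m}\sigma$, formula (12) becomes

$$H(\mathbf y)=\int H(\mathbf x)\,\big(1-\mathbf v(\mathbf x)\cdot\mathbf y\big)^{-m}\,d\kappa(\mathbf x).$$

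Taking $H=1$ and $\mathbf y=0$ shows that $\kappa$ has mass one. Comparing the terms of degree $k$ in $\mathbf y$ gives (13).

Every norm on $\mathbb C^m$ is a locally uniform limit of norms of this type: take the $\mathbf a_i$ from a fine net of the dual ball and let $q$ be large. The resulting measures on pairs are supported in a common compact set. Any weak limit point has the required properties. □

**Lemma 3.4** *Let $F$ on $Z$ and $P$ on $Z^\circ$ be forms of degree $D$, each bounded by one on the unit ball. Let $L=L_0+L_1$, where the range of $L_0$ lies in a subspace of dimension $m\ge1$. Suppose that $\|L_0\|\le\lambda_0$ with $\lambda_0\ge1$, and that $\|L_1\|\le\lambda_1<t^2$ with $t>0$. Then*

$$|[F\circ L,P]|\le D!\,\binom{D+m}{m}\lambda_0^D\,(1+t)^{2D}\Big(1-\frac{\lambda_1}{t^2}\Big)^{-M}. \tag{14}$$

*Proof* Write $F(\mathbf x+s\mathbf y)=\sum_{k=0}^Ds^kF_k(\mathbf x,\mathbf y)$, and define $P_k$ in the same way. These polynomials have degree $D-k$ in the first argument and degree $k$ in the second. If both arguments have norm at most one, Cauchy's estimate on the circle $|s|=t$ gives

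$$|F_k|,\ |P_k|\le t^{-k}(1+t)^D. \tag{15}$$

We have $F(L\mathbf z)=\sum_kF_k(L_0\mathbf z,L_1\mathbf z)$. Apply Lemma 3.3 to the first argument with $L_0$, and to the second argument with $L_1$ and $Y=Z$. This gives

$$F(L\mathbf z)=\sum_{k=0}^D\binom{D-k+m-1}{D-k}\binom{k+M-1}{k}\iint F_k(\mathbf x,\mathbf y)(\mathbf v\cdot\mathbf z)^{D-k}(\mathbf w\cdot\mathbf z)^k\,d\kappa_0\,d\kappa_1,$$

where $\|\mathbf x\|,\|\mathbf y\|\le1$, $\|\mathbf v\|\le\lambda_0$ and $\|\mathbf w\|\le\lambda_1$.

Use (5) with $\mathbf v+s\mathbf w$ and compare the coefficients of $s^k$. We obtain

$$\big[(\mathbf v\cdot\mathbf z)^{D-k}(\mathbf w\cdot\mathbf z)^k,\ P\big]=(D-k)!\,k!\,P_k(\mathbf v,\mathbf w).$$

By (15), its modulus is at most $D!\,\lambda_0^D\lambda_1^k\,t^{-k}(1+t)^D$. Using (15) for $F_k$ as well,

$$|[F\circ L,P]|\le D!\binom{D+m}{m}\lambda_0^D(1+t)^{2D}\sum_{k\ge0}\binom{k+M-1}{k}\Big(\frac{\lambda_1}{t^2}\Big)^k .$$

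Summing the binomial series gives (14). □

### 3.3 The main bound

**Proposition 3.5** *Let $\nu$ be a norm on $\mathbb C^n$. Let $f,p$ be forms of degree $N$ with $|f(\mathbf x)|\le\nu^\circ(\mathbf x)^N$ and $|p(\mathbf v)|\le\nu(\mathbf v)^N$. If $R\ge\max\{\tau(f),N+1\}$, then*

$$|[f,p]|\le 70\,N!\;R^{\,4\log_2(2nN)} .$$

*Proof* Fix $0<\theta<1$ and put $j=\lceil\log_2(4n^4N^4)\rceil$. Take $\Gamma$, $\beta$ and $\mathbf W$ from Corollary 3.2. Give $Z=(\mathbb C^n)^\Gamma$ and its dual the norms

$$\|\mathbf X\|=\Big(\sum_s\nu^\circ(\mathbf x_s)^2\Big)^{1/2},\qquad\|\mathbf V\|=\Big(\sum_s\nu(\mathbf v_s)^2\Big)^{1/2}.$$

Then $M=n\beta$, and $f_\Gamma,p_\Gamma$ have degree $D=N\beta$. By the arithmetic–geometric mean inequality, each of them is bounded by $\beta^{-D/2}$ on the unit ball. The map $\mathbf W$ is an average of isometries of $Z$, so its norm on $Z$ is at most one.

Put $\eta=1/(2n^{3/2}N^2)$. Use the singular value decomposition of the $\beta\times\beta$ matrix $\mathbf W$ to write $\mathbf W=\mathbf W_0+\mathbf W_1$, where $\mathbf W_0$ contains the singular values greater than $\eta$. By (10),

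$$\operatorname{rank}\mathbf W_0\le2^{-j}\beta/\eta^2\le\beta/n .$$

Thus the range of $\mathbf W_0$, as a map on $Z$, lies in a subspace of dimension $m=\beta$.

By John's theorem [19], there is a Hilbert norm $|\cdot|$ on $\mathbb C^n$ with $|\mathbf x|\le\nu^\circ(\mathbf x)\le\sqrt n\,|\mathbf x|$. Since $\|\mathbf W_1\|_2\le\eta$, the norm of $\mathbf W_1$ on $Z$ is at most

$$\lambda_1=\sqrt n\,\eta=\frac1{2nN^2}.$$

Hence the norm of $\mathbf W_0$ on $Z$ is at most $\lambda_0=1+\lambda_1$.

Apply Lemma 3.4 with $t=1/N$. The factors in (14) satisfy

$$\binom{D+\beta}{\beta}\le\big(e(N+1)\big)^\beta,\qquad\lambda_0^D\le e^{\beta/2},\qquad(1+t)^{2D}\le e^{2\beta},\qquad\Big(1-\frac1{2n}\Big)^{-n\beta}\le2^\beta .$$

Also $D!\,\beta^{-D}\le(N!)^\beta$, because a multinomial coefficient with $\beta$ parts is at most $\beta^D$. Therefore

$$\big|[f_\Gamma\circ\mathbf W,p_\Gamma]\big|^{1/\beta}\le2e^{7/2}(N+1)\,N!\le70\,R\,N! .$$

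Combine this with (11) and let $\theta\to1$. We get $|[f,p]|\le70\,N!\,R^{j+1}$, and $j+1\le4\log_2(2nN)$. □

**Theorem 3.6** *Let $\mathcal A\in S^N(\mathbb C^I)$ be nonzero, and put*

$$Q=70\,\mathscr R(\mathcal A)^{\,4\log_2(2\,n(\mathcal A)\,N)}.$$

*Then, for every norm $\nu$ on $\mathbb C^I$,*

$$\|\mathcal A\|_{\nu,\sigma}\le\|\mathcal A\|_{\nu,*}\le Q\,\|\mathcal A\|_{\nu,\sigma}.$$

*In particular, $\|\mathcal A\|_M\le Q\|\mathcal A\|_\infty$.*

*Proof* Let $U$ be the column space of $\mathbf A_{[1]}$, equipped with the norm $\nu$. Then $\mathcal A\in S^N(U)$, and the unfolding ranks are the same in $U$ as in $\mathbb C^I$. By the Hahn–Banach theorem, every functional on $U$ extends to $\mathbb C^I$ with the same norm, so the spectral norm is also the same. A decomposition in $U$ is a decomposition in $\mathbb C^I$. We may therefore assume $I=n(\mathcal A)$.

Scale $\mathcal A$ so that $\|\mathcal A\|_{\nu,\sigma}=1$. By Lemma 2.3 and (6), Proposition 3.5 applies to $f=f_{\mathcal A}$ with $R=\mathscr R(\mathcal A)$. The upper bound follows from (7), and the last claim follows from (8). □

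The usual sampling argument of Maurey turns this into an entrywise CP approximation with no large terms.

**Corollary 3.7** *Let $\mathcal A$ and $Q$ be as in Theorem 3.6, with $\|\mathcal A\|_\infty=1$. For $\varepsilon>0$ and $s=\lceil4Q^2(N\log I+2)/\varepsilon^2\rceil$, there are $0<\mu\le Q$ and complex vectors with $\|\mathbf v_a\|_\infty\le1$ such that*

$$\Big\|\mathcal A-\frac\mu s\sum_{a=1}^s\mathbf v_a^{\otimes N}\Big\|_\infty\le\varepsilon .$$

*Proof* Write $\mathcal A=\mu\,\mathbb E\,\mathbf v^{\otimes N}$ with $\mu=\|\mathcal A\|_M$ and $\|\mathbf v\|_\infty\le1$, and take $s$ independent samples. Apply Hoeffding's inequality to the real and imaginary parts of each entry. The probability of failure is at most $4I^N\exp(-s\varepsilon^2/(4Q^2))<1$. □

**Remark 3.8** Suppose that the modes form $g$ groups of sizes $N_1,\ldots,N_g$, with norms $\nu_1,\ldots,\nu_g$, and that $\mathcal A\neq0$ is symmetric within each group. Define the two norms with atoms $\bigotimes_i\mathbf v_i^{\otimes N_i}$ and test tensors $\bigotimes_i\mathbf x_i^{\otimes N_i}$. Let $\mathscr R$ be the sum of the ranks of the $\prod_i(N_i+1)$ different unfoldings, and let $n$ be the sum of the $g$ mode ranks. Then Theorem 3.6 holds with the same formula for $Q$.

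To see this, restrict each group to the span of its fibers and normalize the spectral norm to one. Use $\nu(\mathbf v)=\sum_i\nu_i(\mathbf v_i)$ on the direct sum. The multihomogeneous form $f$ of $\mathcal A$ has $\tau(f)\le\mathscr R$, as in Lemma 2.3, and $|f|\le(\nu^\circ)^N$. If the form $p$ of a tensor $\mathcal G$ with the same symmetry is bounded by $\prod_i\nu_i(\mathbf v_i)^{N_i}$, then $|p|\le\gamma\nu^N$ with $\gamma=\prod_i(N_i/N)^{N_i}$. Proposition 3.5 gives

$$|\langle\mathcal A,\mathcal G\rangle|=\frac{|[f,p]|}{\prod_iN_i!}\le Q\,\frac{N!\,\gamma}{\prod_iN_i!}\le Q,$$

since the last fraction is a multinomial probability. For fixed $g$, this bound is quasi-polynomial in the order and the CP rank. With no symmetry, $\mathscr R\ge2^N$ and nothing is gained.

**Example 3.9** Let $\mathcal D$ be the symmetric tensor whose form is the determinant of an $m\times m$ matrix. Then $N=m$ and $n=m^2$. The derivatives of order $k$ span the minors of size $m-k$, so

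$$\mathscr R(\mathcal D)=\sum_k\binom mk^2\le4^m .$$

There are $(m!)^2$ nonzero entries, each equal to $\pm1/m!$. Hence $\langle\mathcal D,\mathcal D\rangle=1$. If $\mathcal D=\sum_ac_a\mathbf v_a^{\otimes m}$ with $\|\mathbf v_a\|_\infty\le1$, Hadamard's inequality gives

$$1=\sum_ac_a\det(\mathbf v_a)\le m^{m/2}\sum_a|c_a|.$$

Consequently $\|\mathcal D\|_M/\|\mathcal D\|_\infty\ge(\sqrt m/e)^m$. On the other hand, $\mathscr R^{\,c\log_2(2nN)}\le(2m^3)^{2cm}$ for $c>0$. Thus Theorem 3.6 fails if $4$ is replaced by any $c<1/12$, and no bound polynomial in $\mathscr R$ holds.

**Example 3.10** This example is the one behind Mermin's inequality [15]. Let $\mathcal C=\operatorname{Re}\big((1,\mathrm i)^{\otimes N}\big)$. Its unfolding ranks are at most two, $\|\mathcal C\|_\infty=1$, and $\langle\mathcal C,\mathcal C\rangle=2^{N-1}$. For real vectors with $\|\mathbf v_k\|_\infty\le1$,

$$|\langle\mathcal C,\mathbf v_1\otimes\cdots\otimes\mathbf v_N\rangle|\le2^{N/2}.$$

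Every decomposition with such real factors therefore has $\sum_a|c_a|\ge2^{N/2-1}$. Complex factors are needed even for real tensors.

## 4 Model and error analysis

Let $\mathcal T$ be a real symmetric $I\times\cdots\times I$ tensor of order $N\ge2$ with $\|\mathcal T\|_\infty\le1$. We observe independent, identically distributed pairs $(\omega_1,b_1),\ldots,(\omega_m,b_m)$. The index $\omega_k\in\{1,\ldots,I\}^N$ has an arbitrary distribution $\Pi$. The value satisfies $|b_k|\le2$ and $\mathbb E(b_k\mid\omega_k)=t_{\omega_k}$.

Given $r\geq1$, put $Q_r=70\,(r(N+1))^{4\log_2(2rN)}$. Consider the following convex model over real symmetric tensors:

$$\min_{\mathcal X}\ \frac1m\sum_{k=1}^m(x_{\omega_k}-b_k)^2\quad\text{s.t.}\quad\|\mathcal X\|_\infty\le1,\quad\|\mathcal X\|_M\le Q_r. \tag{16}$$

This is a symmetric, complex-factor version of the model of [8]. The statistical argument below is standard. The new ingredient is that the radius $Q_r$ suffices.

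**Theorem 4.1** *Suppose that every unfolding of $\mathcal T$ has rank at most $r$, as is the case when $\operatorname{rank}(\mathcal T)\le r$. Then a solution $\mathcal X^*$ of (16) satisfies*

$$\mathbb E\sum_\omega\Pi(\omega)\,(x^*_\omega-t_\omega)^2\le63\,Q_r\sqrt{\frac{I\log(Nm)}m}. \tag{17}$$

*Proof* By Theorem 3.6, $\mathcal T$ is feasible. The left side of (17) is the expected excess risk of $\mathcal X^*$ over $\mathcal T$ for the square loss. This loss is $6$-Lipschitz in $x$ when $|x|\le1$ and $|b|\le2$. By symmetrization and contraction [17, Lemmas 26.2 and 26.9], the expected excess risk is at most

$$12\ \mathbb E\max_{\mathcal X\text{ feasible}}\frac1m\sum_k\epsilon_kx_{\omega_k}\ \le\ 12\,Q_r\ \mathbb E\max_{\|\mathbf v\|_\infty\le1}\frac1m\sum_k\epsilon_k\operatorname{Re}(\mathbf v^{\otimes N})_{\omega_k},$$

where the $\epsilon_k$ are independent random signs.

By the maximum principle, the last maximum is attained with all $|v_i|=1$. Round each $v_i$ to the nearest root of unity of order $Nm$. This changes each entry of $\mathbf v^{\otimes N}$ by at most $\pi/m$, and leaves $(Nm)^I$ possible vectors. Massart's bound for a finite class [17, Lemma 26.8] shows that the last expectation is at most

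$$\sqrt{\frac{2I\log(Nm)}m}+\frac\pi m .$$

Since $12\,(\sqrt2+\pi/\sqrt{\log2})<63$, we obtain (17). □

For $I\ge2$ and any fixed accuracy, $m=I\log I\cdot\exp(O(\log^2(rN)))$ observations are enough. No assumption is made on the incoherence or the conditioning of the CP factors.

## 5 Commuting matrices

A contraction is a matrix with $\|\mathbf K\|_2\le1$. Let $\mathbf K=(\mathbf K_1,\ldots,\mathbf K_d)$ be commuting contractions of size at most $r$, where $r\ge2$. Denote by $\mathscr B$ the set of functions that are holomorphic near the closed unit polydisc of $\mathbb C^d$ and bounded by one on it. Put

$$\delta=\frac1{16r^4}.$$

We first treat spectra that stay away from the unit circle.

**Lemma 5.1** *There is an absolute constant $C_0$ with the following property. If every $\mathbf K_i$ has spectral radius at most $1-\delta$, then $\|p(\mathbf K)\|_2\le Q_0:=\exp(C_0\log^2r)$ for all $p\in\mathscr B$.*

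*Proof* Let $\|\mathbf x\|_1\le1$ and $\mathbf K(\mathbf x)=\sum_ix_i\mathbf K_i$. In a common Schur basis, $\mathbf K(\mathbf x)=\boldsymbol\Lambda+\mathbf U$. Here $\boldsymbol\Lambda$ is diagonal with norm at most $1-\delta$, and $\mathbf U$ is strictly upper triangular with norm at most $2$. A product of such factors vanishes if $\mathbf U$ occurs at least $r$ times. Hence

$$\|\mathbf K(\mathbf x)^N\|_2\le\sum_{i<r}\binom Ni2^i(1-\delta)^{N-i}\le(4N)^re^{-\delta N}\le e^{2r\sqrt N-\delta N}.$$

This is at most $1/2$ for $N_1=(3r/\delta)^2=(48r^5)^2$. Since $\mathbf K(\mathbf x)$ is a contraction,

$$\|\mathbf K(\mathbf x)^N\|_2\le2^{-\lfloor N/N_1\rfloor}\qquad\text{for all }N. \tag{18}$$

Fix unit vectors $\boldsymbol\xi,\boldsymbol\eta$. For $N\ge1$, let $\mathcal A_N$ be the tensor with entries $\boldsymbol\eta^*\mathbf K_{i_1}\cdots\mathbf K_{i_N}\boldsymbol\xi$. It is symmetric, its unfoldings have rank at most $r$, and its form is $\boldsymbol\eta^*\mathbf K(\mathbf x)^N\boldsymbol\xi$. Theorem 3.6 for the $\ell_\infty$ norm, together with (18), gives

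$$\|\mathcal A_N\|_M\le\exp\big(C_1\log^2(2rN)\big)\,2^{-\lfloor N/N_1\rfloor}$$

with an absolute constant $C_1$.

Expand $p=\sum_Np_N$ into forms. By Cauchy's estimate, each $p_N$ is bounded by one on the polydisc. A decomposition $\mathcal A_N=\sum_ac_a\mathbf v_a^{\otimes N}$ gives $\boldsymbol\eta^*p_N(\mathbf K)\boldsymbol\xi=\sum_ac_ap_N(\mathbf v_a)$. This number therefore has modulus at most $\|\mathcal A_N\|_M$.

Group the degrees into the ranges $(s-1)N_1\le N<sN_1$. In such a range, $\log^2(2rN)\le2\log^2(2rN_1)+2\log^2s$. It follows that

$$\|p(\mathbf K)\|_2\le1+N_1\exp\big(2C_1\log^2(2rN_1)\big)\sum_{s\ge1}2^{1-s}\exp(2C_1\log^2s).$$

The series converges and $N_1$ is polynomial in $r$, which proves the lemma. □

**Theorem 5.2** *There is an absolute constant $C$ such that, for all $d\ge1$ and $r\ge2$, all commuting contractions $\mathbf K_1,\ldots,\mathbf K_d\in\mathbb C^{r\times r}$ and all polynomials $p$,*

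$$\|p(\mathbf K_1,\ldots,\mathbf K_d)\|_2\le\exp(C\log^2r)\,\max_{|z_1|,\ldots,|z_d|\le1}|p(\mathbf z)| .$$

*Proof* By continuity we may assume $\|\mathbf K_i\|_2<1$. For $k\le r$, let $c_k$ be the supremum of $\|p(\mathbf K)\|_2$ over $p\in\mathscr B$ and commuting strict contractions of size at most $k$. Put $c_0=0$. We prove

$$c_k\le\Big(1-\frac1{2r}\Big)^{-1}(c_{k-1}+2Q_0). \tag{19}$$

This gives $c_r\le4rQ_0$, and hence the theorem.

Let $\mathbf K$ have size at most $k$. A disc automorphism maps strict contractions to strict contractions, and composition with such maps in each variable preserves $\mathscr B$. We may thus assume that $0$ is a joint eigenvalue of $\mathbf K$. Call a joint eigenvalue $\boldsymbol\lambda$ *far* if $\max_i|\lambda_i|>1-\delta$. If none is far, Lemma 5.1 applies.

Otherwise, for each far $\boldsymbol\lambda$, choose an index $i$ and a number $\zeta$ with $|\zeta|=1$ and $\zeta\lambda_i>1-\delta$. Put

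$$u_{\boldsymbol\lambda}(\mathbf z)=\frac{1+\zeta z_i}{1-\zeta z_i}.$$

Let $u$ be the average of these at most $r$ functions, and define $h=(u-1)/(u+1)$. Each $u_{\boldsymbol\lambda}(\mathbf K)$ has positive semidefinite Hermitian part, and so does $u(\mathbf K)$. Therefore $\mathbf H=h(\mathbf K)$ is a contraction.

The matrix $\mathbf H$ commutes with every $\mathbf K_i$, and it is singular because $h(0)=0$. Its range is an invariant subspace of dimension at most $k-1$. Thus

$$\|p(\mathbf K)\mathbf H\|_2\le c_{k-1}. \tag{20}$$

At a far eigenvalue, $\operatorname{Re}u(\boldsymbol\lambda)\ge1/(r\delta)$, so $|1-h(\boldsymbol\lambda)|\le2r\delta$. Let $V$ be the sum of the generalized joint eigenspaces of the far eigenvalues, and let $\mathbf H_V$ be the restriction of $\mathbf H$ to $V$. Since $\mathbf H_V$ is a contraction,

$$\|\mathbf I-\mathbf H_V\|_F^2\le2\operatorname{Re}\operatorname{tr}(\mathbf I-\mathbf H_V)\le4r^2\delta=\frac1{4r^2}. \tag{21}$$

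Let $\mathbf P$ be the orthogonal projector onto $V^\perp$, and let $\mathbf K'$ be the compression of $\mathbf K$ to $V^\perp$. As $V$ is invariant, $\mathbf K'$ consists of commuting contractions and $\mathbf Pp(\mathbf K)=p(\mathbf K')\mathbf P$. No joint eigenvalue of $\mathbf K'$ is far, so Lemma 5.1 gives $\|\mathbf Pp(\mathbf K)\|_2\le Q_0$.

Finally, write

$$p(\mathbf K)=p(\mathbf K)\mathbf H+(\mathbf I-\mathbf H)\mathbf Pp(\mathbf K)+(\mathbf I-\mathbf H)(\mathbf I-\mathbf P)p(\mathbf K).$$

By (20) and (21),

$$\|p(\mathbf K)\|_2\le c_{k-1}+2Q_0+\frac1{2r}\|p(\mathbf K)\|_2,$$

which proves (19). □

**Example 5.3** On the Hilbert space $\bigoplus_{k=0}^m\Lambda^k\mathbb C^m\otimes\Lambda^k\mathbb C^m$, of dimension at most $4^m$, define

$$\mathbf K_{ab}(\boldsymbol\xi\otimes\boldsymbol\eta)=(\mathbf e_a\wedge\boldsymbol\xi)\otimes(\mathbf e_b\wedge\boldsymbol\eta),\qquad1\le a,b\le m.$$

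These operators are contractions. They commute because the two signs cancel. The determinant polynomial, evaluated at $(\mathbf K_{ab})$, maps $1\otimes1$ to $m!$ times a unit vector, while its maximum on the polydisc is at most $m^{m/2}$. Hence the best constant in Theorem 5.2 is at least $\exp(c\log r\log\log r)$ for some $c>0$ and all large $r$.

## 6 Conclusions

For a symmetric tensor of any order, the sum of $N+1$ matrix ranks controls the ratio of the atomic norm to the spectral norm. The bound is quasi-polynomial, holds for every norm on the complex factor space, and cannot be made polynomial. It gives a convex completion model whose sample bound is quasi-polynomial in the rank and the order. It also gives a von Neumann inequality whose constant is quasi-polynomial in the matrix size.

The main remaining problem is the case of tensors with no symmetry. There the expansion of $f(\mathbf z+\mathbf z')$ has $2^N$ groups of terms, and Lemma 3.1 loses too much. We have not proved an analogue of (4) for such tensors with a factor quasi-polynomial in the order and the CP rank. A second problem is to close the gap between $\log r\log\log r$ and $\log^2r$ in Sect. 5.
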